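# A Lower Bound on Branching-Vector Analysis for #XSAT

Claude

*Autonomous unpublished manuscript*

## Abstract

A limit is proved for the method behind the $O(1.1995^n)$ bound of Zhou and Yin for #XSAT. We consider branching rules that assign values to variables or sub-clauses, simplify by their reduction principles, and are charged by the number of variables removed. For every $k$ there are formulae on which each such rule with at most $k$ branches has branching number above $(8/3)^{1/6}=1.1775\ldots$. Hence no finite case analysis of this kind proves $O(1.1775^n)$. On these formulae the constant is exact if branches may overlap, and the exact limit for follow-up branching is $1.1812\ldots$. The formulae encode bipartite perfect matchings. For that class, an algorithm with the same operations is shown to run in $O(1.1769^n)$ time by a weighted measure. So on this class measure and conquer is strictly stronger than every such case analysis.

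## Introduction

Many upper bounds for hard problems are proved by listing branching rules and counting the variables that each branch removes. The usual way to improve such a bound is to take the worst rule and analyze a few more levels of branching. This can be automated (Gramm et al. 2004; Fedin and Kulikov 2006), and it is natural to ask where the process ends.

#XSAT asks for the number of assignments that make exactly one literal true in every clause. For $n$ variables, Dahllöf and Jonsson (2002) obtained $O(1.7548^n)$, Porschen (2005) obtained $O(1.3248^n)$, and Dahllöf et al. (2004) obtained $O(1.2190^n)$. Zhou and Yin (2011) added the common literals principle and resolution, and gave the bound $O(1.1995^n)$. Their worst branching vector is $(9,5,5)$. For the decision problem, Hoi (2020) reached $O(1.1674^n)$, but there the formulae whose variables occur at most twice are easy. Recently Chen et al. (2026) solved #XSAT in subexponential time by a reduction to a new counting algorithm for 3-CNF. An exponential lower bound must therefore concern a method.

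Lower bounds with explicit bases are known for particular branching algorithms for other problems (Fomin et al. 2009; Gaspers and Sorkin 2017). Exponential lower bounds are also known for whole classes of DPLL-style CNF counters (Beame et al. 2013; Bova et al. 2014), but they do not aim at a base near the best upper bound. We know of no earlier limit of this kind for #XSAT.

This paper shows that the method of Zhou and Yin has little room left. The results concern rules that assign values and apply their reductions, with progress measured in variables.

- On the perfect matching formulae of 5-regular bipartite expanders of large girth, every rule of bounded size has branching number above $\gamma=(8/3)^{1/6}=1.1775\ldots$ (Theorem 4). Bounded amortization does not help (Theorem 5). So the method can lower the exponent of $1.1995^n$ by less than 11%.
- On these formulae the optimum is exactly $\lambda(6,6,8)=1.1812\ldots$ for rules that go on branching only on clauses they have changed (Theorem 6). It is exactly $\gamma$ for arbitrary rules whose branches may overlap (Theorem 7).
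- For all bipartite perfect matching formulae, a short algorithm with the same operations runs in $O(1.1769^n)$ time (Theorem 9). Its analysis uses a weighted measure, and no case analysis of the above kind can match it.

The lower bound limits what the analysis can certify, and not the true running time. In fact, as the girth grows, the hard formulae have only $(256/125)^{n/5+o(n)}=O(1.1542^n)$ models (Abért et al. 2016). The gap arises because each branch leaves shortened clauses along its boundary, and counting variables gives no credit for them. In a tree this boundary stays proportional to the branch, however deep the analysis goes.

## Problem Definitions

Let $G$ be a bipartite multigraph. The *bipartite formula* $F_G$ has a variable for each edge. For each vertex it has a clause, consisting of the incident edges as positive literals. Its models are the perfect matchings of $G$. We identify variables with edges and clauses with vertices.

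A *hard graph* is a 5-regular bipartite simple graph in which every set $Z$ of at most half the vertices is left by at least $|Z|/2$ edges. Its girth is denoted by $g$.

Hard graphs of arbitrarily large girth exist. Morgenstern (1994) constructed non-bipartite 5-regular graphs of logarithmic girth whose eigenvalues, other than 5, have absolute value at most 4. Their bipartite double covers have no smaller girth and have second eigenvalue at most 4. Hence their edge expansion is at least $(5-4)/2$ (Alon and Milman 1985).

Three operations on bipartite formulae are needed.

- A **deletion** sets a variable to *false*. Setting a variable or a sub-clause to *true* amounts to deleting the other variables of its clause.
- A **unit step** removes an edge that forms a component by itself. Unit propagation consists of deletions and unit steps.
- A **contraction** replaces $(x\vee y)$, $(x\vee C)$, $(y\vee C')$ by $(C\vee C')$. This is the substitution $y=\neg x$ followed by resolution, as in Theorem 1 of Zhou and Yin. It removes two variables.

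We use their function *Reduce* with clauses of length at most two treated first, in this way. Once all clauses are longer, its remaining lines need a singleton, a negative literal, a repeated variable, or two clauses with two common variables.

### Estimating the Running Time

A *branch* is a sequence of deletions and reductions, in any order. It may also split a reduced formula into components and solve some of them. A model *survives* in a branch if it agrees with all the assignments made.

A *rule* for $F$ is a list of branches, each removing at least one variable, such that every model of $F$ survives in at least one of them. If the branches remove $r_1,\dots,r_k$ variables, the *branching number* $\lambda(r_1,\dots,r_k)$ is the positive root of $\sum_i x^{-r_i}=1$. The method bounds the running time by $c^n$, up to a polynomial factor, where $c$ is the largest branching number used.

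Several levels of a branching tree together form one rule. A rule may depend on the whole formula, and need not be local or efficiently computable. For counting, the branches should be disjoint, but the lower bound does not need this. The definition excludes branching on the equality of unrelated variables, and it excludes dropping clauses as in inclusion–exclusion.

## Lower Bound for #XSAT

In this section we construct a random model that survives in a branch removing $r$ variables with probability less than $\gamma^{-r}$, as long as $r$ is small compared with the girth. Comparing branches with probabilities goes back to Kullmann (1999).

### Reduction Principles

A *pattern* in $G$ is a triple $(D,N,I)$ such that

- $D$ is a set of edges;
- $N$ is a set of edges, each of which is a component of $G-D$;
- $I$ is a set of vertices that have degree 2 and are pairwise non-adjacent in $G-D$.

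Its *weight* is $|D|+|N|+2|I|$. Its *quotient* $K$ is obtained from $G-D$ by removing the components in $N$ and contracting both edges at every vertex of $I$. This is essentially the usual description of a matching minor (Norine and Thomas 2007).

**Theorem 1.** Let $G$ be hard. Consider a branch of $F_G$ at a time when it has removed $r$ variables, where $2r+2<g$. Then the current formula is $F_K$, where $K$ is the quotient of a pattern $(D,N,I)$ of weight $r$. The surviving models are the perfect matchings of $G$ that avoid $D$. Moreover, $K$ is simple, and it is connected if its minimum degree is at least 3. Hence the next operation can only be a deletion, a unit step or a contraction.

Proof. We use induction along the branch. Suppose that the current formula is given by a pattern of weight $r$.

Two parallel edges of $K$ would give a cycle of length at most $r+2$ in $G$, so $K$ is simple. A component of $G-D$ with at most half the vertices of $G$ has at most $2|D|<g$ vertices, so it is a tree. Thus all components of $K$ but one are trees, and the claim on connectivity follows.

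It remains to update the pattern. Each vertex of $K$ is a contracted tree, which we call a *cell*. Every edge of a cell has exactly one end in $I$, and the edges of $K$ have no end in $I$. When a cell is rooted, to *settle* one of its $I$-vertices means to remove it from $I$, put its edge towards the root into $D$, and put its other edge into $N$. This keeps the weight unchanged.

Case 1: An edge is deleted. Add it to $D$.

Case 2: A unit step removes $e$. Root the two cells at the ends of $e$, settle all their $I$-vertices, and add $e$ to $N$.

Case 3: A cell with exactly two outer edges is contracted. Let $P$ be the path in the cell between these two edges; it may be a single vertex. Root the rest of the cell at $P$ and settle the $I$-vertices outside $P$. All vertices of $P$ now have degree 2, and both ends of $P$ lie outside $I$. Along $P$, exchange the vertices in $I$ with those outside $I$. This increases $|I|$ by one, and $I$ remains independent.

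In Cases 2 and 3, no edge of $K$ is attached to a settled subtree. Working upwards from its leaves, the new edges of $N$ are forced, and the new edges of $D$ lie in no surviving model. In each case we obtain a pattern with the required weight and quotient. □

### Helpful Distributions

Let $Q$ be a finite tree of maximum degree at most 5. Let $Q^+$ be obtained by attaching leaves until every vertex of $Q$ has degree 5. We use the standard random matching of a regular tree (see Zdeborová and Mézard 2006).

Choose a root edge and put it into $M$ with probability $1/5$. Then move away from it. Each vertex of $Q$ whose parent edge is not in $M$ puts one of its four child edges into $M$, uniformly at random. A given matching that covers $Q$ is obtained with probability

$$5^{-|V(Q)|}\prod_{e\in E(Q)}\pi_e^{-1},$$

where $\pi_e=1/5$ if $e$ is in the matching and $\pi_e=4/5$ otherwise. So the distribution does not depend on the root edge.

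**Theorem 2.** Let $(D,N,I)$ be a pattern of weight $r$ in $Q^+$, with $D\neq\emptyset$ and $D\cup N\subseteq E(Q)$. Then

$$\Pr[M\cap D=\emptyset]\le \frac{4\gamma}{5}\,\gamma^{-r}. \qquad (1)$$

Proof. Take an edge of $D$ as the root edge. Let $z$ be a vertex with parent edge $f$. Let $r_z$ be the weight of the part of the pattern in the subtree of $z$, including $z$ but not $f$.

Define $A_z$ as $\gamma^{r_z}$ times the probability that $M$ avoids $D$ in this subtree, given $f\in M$. Define $B_z$ in the same way, given $f\notin M$. Put

$$(a_z,b_z)=\begin{cases}(0,\gamma B_z)& f\in D,\\ (\gamma A_z,\gamma B_z)& f\in N,\\ (A_z,B_z)&\text{otherwise.}\end{cases}$$

The leaves of $Q^+$ have $A_z=B_z=1$. For a vertex $z$ of $Q$, with $y$ and $y'$ ranging over its four children,

$$A_z=\sigma\prod_y b_y,\qquad B_z=\frac{\sigma}{4}\sum_y a_y\prod_{y'\ne y}b_{y'}, \qquad (2)$$

where $\sigma=\gamma^2$ if $z\in I$ and $\sigma=1$ otherwise. These expressions are monotone, and linear in the vector of each child.

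For integers $j\ge0$, define

$$\theta=\gamma^8/4<1,\qquad p_j=\gamma^{4-j}(1,\ j/4),\qquad q_j=\theta\gamma^{1-j}(j,\ 1).$$

The *hull* of a set of points will mean the nonnegative points that are coordinatewise at most some convex combination of them. Let $\mathcal P$ be the hull of $p_0,\dots,p_4$. Let $\mathcal S$ be the hull of

$$(0,\gamma),\qquad (1,1),\qquad q_3=(2,\ 2/3),\qquad q_4=(\gamma^5,\ \gamma^5/4).$$

We need two facts. First, since $7/6<\gamma<6/5$, the sequence $j\gamma^{-j}$ increases up to $j=6$ and decreases afterwards. Therefore

$$\gamma^{12-j}\,j/16\le 6\gamma^6/16=1\quad\text{for all } j\ge 0, \qquad (3)$$

and every point of $\mathcal P$ has second coordinate at most 1.

Second, $\mathcal S$ contains $p_0,\dots,p_4$ and $q_0,\dots,q_4$. Indeed, it contains every nonnegative $(a,b)$ with $1\le a\le2$ and $a+3b\le4$. The points $p_0,p_1,p_2,p_3,q_2$ have $1\le a\le2$, and their values of $a+3b$ are below $1.93$, $2.86$, $3.47$, $3.83$ and $3.93$. Also $p_4=(1,1)$, $q_0=\theta(0,\gamma)$ and $q_1=\theta(1,1)$.

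We now prove three claims together, by induction from the leaves.

*Claim 1: If $z\notin I$, then $(A_z,B_z)\in\mathcal P$.*

A leaf gives $p_4$. Otherwise, by Claim 3 for the children and the form of (2), we may assume that each child contributes one of the four generators of $\mathcal S$. These have the form $\gamma^{1-j}(j,1)$ with $j\in\{0,1\}$, or $\theta\gamma^{1-j}(j,1)$ with $j\in\{3,4\}$.

Let $J$ be the sum of the four indices, and let $\ell$ be the number of generators of the second form. Then (2) gives $\theta^\ell p_J$. If $J\le4$, this point lies in $\mathcal P$. If $J>4$, then $\ell\ge1$. The first coordinate is then at most 1, and the second is at most $\gamma^{12-J}J/16\le1$ by (3). So the point is dominated by $p_4$.

*Claim 2: If $f\in D$, then $B_z\le1$.*

For $z\notin I$ this follows from Claim 1. If $z\in I$, two child edges are in $D$. The other two are outside $D\cup N$ and lead to vertices $y,y'\notin I$. Hence

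$$B_z\le\gamma^4(A_yB_{y'}+A_{y'}B_y)/4.$$

By Claim 1 it suffices to substitute $p_j$ and $p_l$ for the two children. This gives $\gamma^{12-j-l}(j+l)/16\le1$ by (3).

*Claim 3: $(a_z,b_z)\in\mathcal S$.*

Case 1: $f\in D$. By Claim 2 the point is dominated by $(0,\gamma)$.

Case 2: $f\in N$. All four child edges are in $D$, so the point is dominated by $(\gamma^5,0)$, and hence by $q_4$.

Case 3: $f\notin D\cup N$ and $z\notin I$. The point lies in $\mathcal P\subseteq\mathcal S$.

Case 4: $f\notin D\cup N$ and $z\in I$. Three child edges are in $D$. The fourth is outside $D\cup N$ and leads to a vertex $y\notin I$. So the point is dominated by $\gamma^5(B_y,A_y/4)$. This linear map sends $p_j$ to $q_j$, and hence sends $\mathcal P$ into $\mathcal S$.

Finally, let $vw\in D$ be the root edge. By Claim 2,

$$\Pr[M\cap D=\emptyset]=\tfrac45\,\gamma^{1-r}B_vB_w\le\tfrac45\,\gamma^{1-r}.\qquad\square$$

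The next theorem turns local matchings into models.

**Theorem 3.** Let $G$ be hard, and let $Y$ be the vertex set of a matching, with $20|Y|<g$. If every vertex outside $Y$ has at most one neighbor in $Y$, then the matching extends to a perfect matching.

Proof. The two sides of $G-Y$ have equal size. Suppose that $G-Y$ has no perfect matching. By Hall's theorem, some set $S$ on one side has a neighborhood $W$ in $G-Y$ with $|W|<|S|$.

The vertices outside $W$ on the other side also form a set $S'$ with a smaller neighborhood $W'$, and $S'\cup W'$ is disjoint from $S\cup W$. So we may assume that $Z=S\cup W$ contains at most half the vertices of $G$.

Let $a\le5|Y|$ be the number of edges between $S$ and $Y$. The number of edges leaving $Z$ is $5(|W|-|S|)+2a\le10|Y|$. Hence $|Z|\le20|Y|<g$, and $Z$ induces a forest. But $Z$ spans at least $4|S|>|Z|$ edges, a contradiction. □

### The Lower Bound

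**Theorem 4.** Let $k\ge1$ and $R=\lceil\log_\gamma(20k)\rceil$. Let $G$ be a hard graph of girth $g>200k(R+1)$. Then every rule for $F_G$ with at most $k$ branches satisfies $\sum_i\gamma^{-r_i}>1$. So its branching number exceeds $\gamma=(8/3)^{1/6}$.

Proof. Discard the branches in which no model survives. Follow each remaining branch until it ends or has removed at least $R$ variables. Theorem 1 gives a pattern $(D_i,N_i,I_i)$ of weight $s_i$, where

$$\min(r_i,R)\le s_i\le R+1.$$

The first operation must be a deletion, so $D_i\ne\emptyset$. Every perfect matching of $G$ avoids some $D_i$.

Put $m=k(R+1)$, and let $X$ be the set of ends of the edges in $\bigcup_iD_i$. It contains every $I_i$ and the ends of all edges in every $N_i$. It has at most $2m$ vertices and induces at most $m$ components.

While some path of length 2, 3 or 4 has its ends in $X$ and its interior outside $X$, add the interior to $X$. A set of fewer than $g$ vertices induces a forest, so each addition joins two components. The process therefore stops with $|X|\le5m$. Now $G[X]$ is a forest. Moreover, every vertex outside $X$ has at most one neighbor in the set formed by $X$ and its neighbors.

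For each component $Q$ of $G[X]$, the edges incident with $Q$ form a copy of $Q^+$, and these copies are vertex-disjoint. Choose the random matching independently in each copy, and let $M$ be the union. It covers $X$, and it covers at most $10m$ vertices in all. By Theorem 3, $M$ extends to a perfect matching. So $M$ always avoids some $D_i$.

Apply (1) in each component that contains an edge of $D_i$. These components carry the whole weight $s_i$. Since $4\gamma/5<1$, we get $\Pr[M\cap D_i=\emptyset]\le(4\gamma/5)\gamma^{-s_i}$. Summing over $i$,

$$\frac{5}{4\gamma}\le\sum_i\gamma^{-s_i}\le\sum_i\gamma^{-r_i}+k\gamma^{-R}\le\sum_i\gamma^{-r_i}+\frac1{20}.$$

Since $5/(4\gamma)>1.06$, the theorem follows. □

An analysis may excuse a bad case that occurs only a few times on each path, or carry a constant credit between steps. Neither device avoids the bound. Write $n(F)$ for the number of variables of $F$.

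**Theorem 5.** Let $b$, $\kappa$ and $c\ge1$ be constants. Consider an algorithm for bipartite formulae that branches by rules with at most $b$ branches. Apart from this, it only splits reduced formulae into components and directly solves formulae with an empty clause or a bounded number of clauses. Let $\mu$ satisfy $|\mu(F)-n(F)|\le\kappa$. Suppose that on every path of every branching tree, all but at most $\kappa$ branchings satisfy $\sum_i c^{\mu(F_i)}\le c^{\mu(F)}$. Then $c\ge\gamma$.

Proof. Fix $h$, and run the algorithm on $F_G$ for a hard graph whose girth is large in terms of $b$ and $h$. Cut each path at the first node where at least $h$ variables have been removed. By Theorem 1, no path splits or stops earlier, except at an empty clause; discard those paths. We obtain a rule with at most $b^h$ branches and all $r_i\ge h$.

At an exceptional branching the assumed inequality fails by a factor of at most $bc^{2\kappa}$. Hence $\sum_ic^{-r_i}\le C$, where $C=c^{2\kappa}(bc^{2\kappa})^\kappa$. If $c<\gamma$, then $\sum_i\gamma^{-r_i}\le C(c/\gamma)^h<1$ for large $h$. This contradicts Theorem 4. □

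## Exact Limits on the Hard Formulae

A *split* divides a clause into two nonempty sub-clauses and makes two branches. Each branch deletes one sub-clause and then reduces. A *follow-up rule* is a tree of splits in which every split but the first acts on a *changed* clause, that is, one shortened or merged earlier in the same branch. The $(9,5,5)$ rule in Case 9 of Zhou and Yin's algorithm #XSAT$_3$ is an example.

Let $\beta=\lambda(6,6,8)=1.18124\ldots$, so that $\beta^8=2\beta^2+1$.

**Theorem 6.** If $G$ is hard and $g>24k+2$, every follow-up rule for $F_G$ with at most $k$ branches has branching number at least $\beta$. For every $c>\beta$, one finite follow-up rule has branching number below $c$ on all hard graphs of sufficiently large girth.

Proof. In a branch of a follow-up rule, the removed edges form a connected subgraph of $G$. While their number is below $g-2$, no remaining edge joins two vertices of this subgraph, and no outside vertex has two neighbors in it. So keeping $j$ variables of a changed clause and deleting the other $l$ has the following effect.

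- It removes $l$ variables and creates $l$ new changed 4-clauses.
- If $j=1$, it removes five more variables, and the clause gives way to four more changed 4-clauses.
- If $j=2$, it removes two more variables, and the clause gives way to a changed 8-clause.

Hence the changed clauses of a reduced formula have lengths from 3 to 8. Each split removes at most 12 variables, so this description is valid throughout the rule. Define

$$\phi_1=\beta^{-4},\quad \phi_2=\beta^4/2,\quad \phi_3=\phi_1+\phi_2,\quad \phi_j=\beta^j\ \ (4\le j\le7),\quad \phi_8=\phi_2+\phi_6 .$$

Their rounded values are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\phi_d$ | 0.514 | 0.973 | 1.487 | 1.947 | 2.300 | 2.717 | 3.209 | 3.690 |
| $\min_{j+l=d}(\phi_j+\phi_l)$ | | | $\phi_3$ | $\phi_4$ | 2.461 | 2.813 | 3.230 | $\phi_8$ |

Thus $\phi_j+\phi_l\ge\phi_{j+l}$ for $3\le j+l\le8$. Put $\psi_j=\beta^{-j}\phi_j$. Then

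$$\psi_j\le1,\qquad \psi_4=\psi_5=1,\qquad \psi_1=\beta^{-5},\qquad \psi_2=\beta^{-2}\psi_8,$$

where the last identity uses $\beta^8=2\beta^2+1$.

Give a branch that has removed $r$ variables the value $\beta^{-r}\prod_C\psi_{|C|}$, with $C$ ranging over its changed clauses. The root has value 1. By the list above, a split into parts of sizes $j$ and $l$ replaces a value $V$ by two values with sum

$$V\,\frac{\beta^{-l}\psi_j+\beta^{-j}\psi_l}{\psi_{j+l}}=V\,\frac{\phi_j+\phi_l}{\phi_{j+l}}\ge V.$$

This also holds for the first split, since $\psi_5=1$. Therefore $\sum_i\beta^{-r_i}\ge1$.

Now let $c>\beta$. Split a changed 4-clause as $2+2$. In both branches, split the resulting 8-clause as $2+6$. Whenever two variables are kept, split the new 8-clause in the same way, up to $s$ times in all. The sum of $c^{-r_i}$ for this procedure is

$$\rho=2c^{-4}\Big(c^{-2}\sum_{i=0}^{s-1}c^{-8i}+c^{-8s}\Big).$$

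As $s$ grows, it tends to $2c^{-6}/(1-c^{-8})<1$. Fix $s$ with $\rho<1$.

Every branch of the procedure leaves a changed 4-clause. So after an arbitrary first split we can apply it $h$ times in succession. The resulting rule has $\sum_ic^{-r_i}\le2\rho^h<1$ for large $h$. □

**Theorem 7.** For every $c>\gamma$, one finite rule, whose branches may overlap, has branching number below $c$ on all hard graphs of sufficiently large girth.

Proof. Fix a vertex $v$, and build one branch as follows. Delete an edge at $v$, which creates two 4-clauses. Then perform $h$ rounds. In each round, treat every 4-clause created in the preceding step: delete two of its variables, contract, and delete two variables of the resulting 8-clause. Each treatment removes six variables and creates four new 4-clauses. In all, $r=4^{h+1}-3$ variables are removed.

Everything takes place in the ball $Q$ of radius $2h+1$ around $v$, which has at most $(r+3)^2$ vertices. The random matching of $Q^+$ survives each treatment with conditional probability $\frac12\cdot\frac68=\gamma^{-6}$. So it survives the branch with probability $p=\frac45\gamma^{1-r}$.

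The automorphisms of $Q^+$ that fix $v$ act transitively on the matchings that cover $Q$, and they preserve the distribution. Hence any fixed matching survives in a random image of the branch with probability $p$.

Take $k=\lceil2|V(Q)|/p\rceil$ independent images. The expected number of matchings that survive in none is at most $5^{|V(Q)|}e^{-2|V(Q)|}<1$. So some choice of images is a rule. Its branching number is $k^{1/r}$, which tends to $\gamma$ as $h$ grows. □

## Algorithm with a Weighted Measure

In this section we show that the same operations achieve more than any of the above analyses can prove. Faster methods are known for bipartite formulae (for example, Chen et al. 2026), so the purpose is only the comparison. Bounding a product over one side by expanding along the other side follows the permanent bounds of Huber and Law (2008).

Call the two sides of a bipartite formula *left* and *right*. Each variable $x$ carries a weight $w(x)$, initially 1. The algorithm in Figure 1 returns the sum, over all models, of the product of the weights of the true variables.

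---

Algorithm #XSAT$_B(F)$

Case 1: $F$ has an empty clause. Return 0.

Case 2: $F$ has no clauses. Return 1.

Case 3: Two variables lie in the same two clauses. Merge them, add their weights, and recurse.

Case 4: $F$ has a unit clause $(x)$. Set $x$ to *true*, recurse, and multiply by $w(x)$.

Case 5: $F$ has clauses $(x\vee y)$, $(x\vee C)$, $(y\vee C')$. Multiply the weights in $C'$ by $w(x)$ and those in $C$ by $w(y)$. Contract and recurse.

Case 6: Pick a right clause $e_1\vee\dots\vee e_t$, ordered so that the lengths $d_i$ of the left clauses of the $e_i$ are nondecreasing. In one branch, delete $e_3,\dots,e_t$ and contract $(e_1\vee e_2)$ as in Case 5. For each $i\ge3$, make a branch that sets $e_i$ to *true* as in Case 4. Return the sum.

Figure 1: Algorithm for bipartite formulae. The first applicable case is used.

---

Case 3 is the common literals principle in weighted form. Case 5 is correct because $x$ is true exactly when a variable of $C'$ is true, and likewise for $y$ and $C$. The branches of Case 6 partition the models.

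Let $\alpha=\sqrt2-1$, so that $\alpha^2=1-2\alpha$.

**Theorem 8.** Let $1\ge x_1\ge x_2\ge\dots\ge x_t>0$ with $t\ge2$. Suppose that $x_2=1$ or $x_2\le1/\sqrt2$. Then

$$\sum_ix_i-\alpha^2x_1x_2\le\prod_i(1+\alpha x_i). \qquad (4)$$

Proof. Case 1: $x_2=1$. Both sides are affine in each of $x_3,\dots,x_t$, so it suffices to check the values 0 and 1. If $J\ge2$ of the $x_i$ equal 1, then (4) reads $J-\alpha^2\le2^{J/2}$. This is an equality for $J=3$, and $J\le2^{J/2}$ for all other $J$.

Case 2: $x=x_2\le1/\sqrt2$. Put $\eta=\ln(1+\alpha x)/x$, which decreases with $x$ and is at most $\alpha$. Put $S=\sum_{i\ge2}x_i$. By concavity of the logarithm and the inequality $e^z\ge1+z$, the right side of (4) is at least

$$(1+\alpha x_1)e^{\eta S}\ge S+\frac{1+\ln\eta+\ln(1+\alpha x_1)}{\eta}.$$

So it suffices to show that

$$\frac{1+\ln\eta+\ln(1+\alpha x_1)}{\eta}-x_1+\alpha^2x_1x\ge0.$$

This expression is concave in $x_1\in[x,1]$. Its values at the endpoints are $u+\alpha^2x^2$ and $v+\alpha^2x$, where

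$$u=\frac{1+\ln\eta}{\eta},\qquad v=\frac{1+\ln(\sqrt2\,\eta)}{\eta}-1.$$

Both $u$ and $v$ increase with $\eta$ for $\eta\le\alpha$. The following lower bounds show that both endpoint values are nonnegative.

| range of $x$ | $\eta$ | $u$ | $\alpha^2x^2$ | $v$ | $\alpha^2x$ |
|---|---|---|---|---|---|
| $[0.5,\,1/\sqrt2]$ | 0.363 | −0.037 | 0.042 | −0.083 | 0.085 |
| $[0.4,\,0.5]$ | 0.376 | 0 | 0 | −0.021 | 0.068 |
| $(0,\,0.4]$ | 0.383 | 0 | 0 | 0 | 0 |

□

**Theorem 9.** Algorithm #XSAT$_B$ counts the models of a bipartite formula with $n$ variables in polynomial space and $\delta^n\,\mathrm{poly}(n)$ time, where

$$\delta=(4\sqrt2-3)^{1/6}<1.1769<\gamma.$$

Proof. Put $\omega(d)=1$ for $d\le2$, and $\omega(d)=1+\alpha(d-2)$ for $d\ge2$. Let $\Phi(F)$ be the product of $\omega(|C|)$ over the left clauses $C$. We show by induction that the branching tree has at most $\Phi(F)$ leaves.

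Cases 1 and 2: There is one leaf, and $\Phi\ge1$.

Cases 3, 4 and 5: These cases shorten, remove or merge left clauses. Since $\omega$ is nondecreasing and $\omega(a+b-2)\le\omega(a)\omega(b)$ for $a,b\ge2$, they do not increase $\Phi$.

Case 6: The $t$ left clauses are distinct, and all $d_i\ge3$. Put $x_i=1/\omega(d_i-1)$ and $\Pi=\prod_i(1+\alpha x_i)$. Each $x_i$ is 1 or at most $1/\sqrt2$, and $\omega(d_i)=\omega(d_i-1)(1+\alpha x_i)$.

Setting $e_i$ to *true* removes its left clause and shortens the other $t-1$. So it multiplies $\Phi$ by $x_i/\Pi$. The first branch merges two left clauses into one of length $d_1+d_2-2$ and shortens the others. We have

$$\omega(d_1+d_2-2)=\omega(d_1-1)+\omega(d_2-1)-\alpha^2,$$

so this branch multiplies $\Phi$ by $(x_1+x_2-\alpha^2x_1x_2)/\Pi$. By (4), these factors sum to at most 1.

Next, $\omega(d)\le\delta^d$ for every integer $d\ge0$. Indeed, $\delta^d-1-\alpha(d-2)$ is convex in $d$, vanishes at $d=6$, and is positive at $d=5$ and $d=7$. The lengths of the left clauses sum to $n$, so $\Phi(F)\le\delta^n$.

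The recursion has depth at most $n$. The answer is at most $2^n$, so all arithmetic can be done modulo $2^{n+1}$. This gives the stated time and space. □

The proof is a measure-and-conquer analysis (Fomin et al. 2009) with measure $\log_\delta\Phi$. Any bounded number of levels of this algorithm on a hard formula forms a rule. So by Theorem 4, counting removed variables cannot prove its running time, whatever bounded depth is used.

## Conclusion

This paper determines how far the $O(1.1995^n)$ bound for #XSAT can be improved by its own method, to within 11% in the exponent. With assignments, the reductions of Zhou and Yin, and the number of variables as the measure, no finite case analysis goes below $(8/3)^{1/6}=1.1775\ldots$. With follow-up rules, none goes below $1.1812\ldots$. Both constants are exact on the hard formulae, the first when branches may overlap. We have not shown that either is attainable on all formulae. On bipartite formulae a weighted measure passes both limits, so further case distinctions cannot replace a change of measure.
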